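\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}
\def\gph{\operatorname{gph}}

\begin{document}

\title{Lipschitz stability of generalized equations from maximal solution counts and maximal Betti numbers, and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives the Lipschitz continuity of the solution mapping of a generalized equation $0\in g(p,x)+Q(x)$, $x\in X$, from a count of solutions instead of a coderivative qualification. Here $g$ is of class $C^r$, $Q$ is any closed-graph mapping, and $X$ is compact. Suppose that no problem $C^r$-close to the reference one has more than $\mu$ solutions, and that there are exactly $\mu$ solutions on a dense subset of a neighborhood of the reference parameter. Then the solution mapping is Lipschitz continuous near that parameter, even where solutions collide. For infinite solution sets the same holds with the total Betti number as the count, provided that the sets are traced by a continuous motion, with a null set of collisions, of one space of maximal total Betti number. For real-rooted monic polynomials of degree $d$ with $C^d$ coefficients, the method gives Bronshtein's theorem with an explicit interior constant that is attained in every degree. Under the assumptions of either main theorem, we obtain a necessary optimality condition with no unknown multiplier for problems with equilibrium constraints.
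\end{abstract}

\section{Introduction and Preliminaries}

Lipschitz stability of solution mappings is usually proved through a nondegeneracy condition, such as strong regularity \cite{Rob80} or a qualification condition of the coderivative calculus \cite{Mor06,RW98}. These conditions fail on the boundary of the set of solvable problems. To reach that boundary, Meng, Li, Yao and Yang \cite{MLYY21}, Mordukhovich, Wu and Yang \cite{MWY22}, and Qin, Thinh and Yao \cite{QTY23} characterized the Aubin property with respect to a convex set by new coderivatives. Thinh, Qin and Yao \cite{TQY23} then gave sum and chain rules for the coderivative of \cite{QTY23}, with the aim of obtaining explicit optimality conditions for problems with equilibrium constraints.

The simplest nonlinear boundary point escapes this calculus. The mapping $R(y):=\{x\mid x^2=y\}$ does not have the Aubin property with respect to its domain $\R_+$ around $(0,0)$. If $u\ge0$ is smooth and $u(\bar p)=0$, then the chain rule of \cite{TQY23} for $R\circ u$ requires $D^*R(0,0)(0)\cap\ker D^*u(\bar p)=\{0\}$, while both sets equal $\R$. The finer conditions of \cite{BGO20,GM17,GO16} assume or imply metric subregularity of the system, which already fails for $x^2=p^2$. Nevertheless, $R\circ u$ is locally Lipschitz for every nonnegative $C^2$ function $u$, by Glaeser's inequality \cite{Gla63}. Bronshtein \cite{Bro79} extended this fact to the roots of sufficiently smooth families of real-rooted monic polynomials. Other proofs of his theorem are given in \cite{Wak86,PR15,Met17}, and in \cite{KP08} for analytic coefficients. All of them use the polynomial structure.

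Our main goal is to show that this phenomenon needs no algebraic structure and occurs for the generalized equation
\begin{equation}\label{GE}\tag{GE}
S(p):=\{x\in X\mid 0\in g(p,x)+Q(x)\}.
\end{equation}
Throughout, $X\subset\R^n$ is nonempty and compact, $g:\R^k\times\R^n\to\R^m$ is of class $C^r$ for an integer $r\ge1$, and $Q:\R^n\rightrightarrows\R^m$ has a closed graph. Equations, constraint systems, complementarity problems and variational inequalities all have this form. What matters about a real-rooted polynomial turns out to be that it has \emph{as many zeros as any nearby function can have}. We prove the following results.

\begin{itemize}
\item If all problems $C^r$-close to the one at $\bar p$ have at most $\mu$ solutions, and $S(p)$ has exactly $\mu$ points on a dense subset of a neighborhood of $\bar p$, then $S$ is Lipschitz continuous near $\bar p$ (Theorem~\ref{thm-finite}). Continuity of $S$ is not assumed.
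\item The same holds for infinite solution sets, with the total Betti number as the count, if $S$ is a motion (Definition~\ref{def-motion}) of a space for which this count is maximal (Theorem~\ref{thm-betti}). This applies to motions of real hypersurfaces of maximal topology in an analytic deformation of an isolated complex singularity (Corollary~\ref{cor-milnor}).
\item For real-rooted monic polynomials of degree $d$ with $C^d$ coefficients, Bronshtein's theorem holds with an explicit interior constant that is attained for every $d$ (Theorem~\ref{thm-roots}).
\item Under the assumptions of Theorem~\ref{thm-finite} or~\ref{thm-betti}, local minimizers of smooth objectives subject to \eqref{GE} satisfy a necessary condition with no unknown multiplier (Theorem~\ref{thm-opt}).
\end{itemize}

The proofs share one idea. We let the parameter depend affinely on the unknown, which produces a problem close to the reference one. If the solutions moved too fast, this problem would have too many solutions or too much cohomology. For a single solution, this is the rank-one perturbation argument behind the radius theorems of \cite{DLR03}. Restricting a hyperbolic form to nearby lines is classical \cite{Gar59}. Deducing the geometry of a set from the topology of its hyperplane sections goes back to Aumann \cite{Aum36}, and our passage from half-spaces to cones has a counterpart in microlocal sheaf theory \cite[Chapter~5]{KS90}.

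All spaces carry the Euclidean norm. We write $\B$ for the closed unit ball, $\B(x,\rho)$ for a closed ball, and $\#A$ for the number of points of $A$. We fix $\Delta>0$ with $\operatorname{diam}X\le\Delta$. A set-valued mapping $S$ is \emph{$\kappa$-Lipschitz} on $U$ if
$$
S(p')\subset S(p)+\kappa\Vert p'-p\Vert\B\quad\text{for all }p,p'\in U.
$$
When $U$ is a neighborhood of $\bar p$, this gives the Aubin property around every $(\bar p,\bar x)\in\gph S$. Continuity of compact-valued mappings refers to the Hausdorff distance. The limiting normal cone is denoted by $N$, and the limiting coderivative is
$$
D^*S(p,x)(x^*):=\{p^*\mid (p^*,-x^*)\in N((p,x),\gph S)\}.
$$

For a compact Hausdorff space $A$, let $H^*(A)$ be its \v Cech cohomology with coefficients in a fixed field. Its \emph{total Betti number} is $b(A):=\sum_i\dim H^i(A)$, so $b(A)=\#A$ for finite $A$. We call $A$ \emph{acyclic} if $b(A)=1$. Acyclic spaces are nonempty and connected, and nonempty compact convex sets are acyclic.

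\begin{remark}\label{rem-coh}
We use the following facts about compact Hausdorff spaces \cite[Chapter~6]{Spa66}.

(i) Two closed subsets have an exact Mayer--Vietoris sequence. In particular, if $A$, $A'$ and $A\cup A'$ are acyclic, then so is $A\cap A'$.

(ii) If $A'\subset A$ is nonempty and closed and $H^*(A)\to H^*(A')$ is bijective, then the quotient $A/A'$ is acyclic.

(iii) The intersection of a decreasing sequence of acyclic compact sets is acyclic.

(iv) (Vietoris--Begle) A continuous surjection with acyclic fibers induces an isomorphism in cohomology.
\end{remark}

\section{Feedback Problems and Motions of Solution Sets}

In this section we introduce the test problems and reduce Lipschitz estimates to one parameter. Fix $\bar p$ and put $f:=g(\bar p,\cdot)$. For a $C^r$ mapping $h$ on $\R^n$, let
$$
\Vert h\Vert_r:=\max_{x\in X}\max_{|\alpha|\le r}\Vert\partial^\alpha h(x)\Vert .
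$$
If $h$ takes values in $\R^m$, let $Z(h):=\{x\in X\mid 0\in h(x)+Q(x)\}$. This set is compact, and $\gph S$ is closed.

\begin{definition}
A \emph{feedback} is a $C^\infty$ mapping $\ell:\R^n\to\R^k$. We write $g_\ell(x):=g(\ell(x),x)$, so that
$$
Z(g_\ell)=\{x\in X\mid x\in S(\ell(x))\}.
$$
\end{definition}

The next proposition is the only place where the general theory needs the smoothness of $g$.

\begin{proposition}\label{pro-sub}
For every $\eta>0$ there is $\delta>0$ such that $\Vert g_\ell-f\Vert_r<\eta$ for all feedbacks with $\Vert\ell-\bar p\Vert_r<\delta$.
\end{proposition}

\begin{proof}
Let $|\alpha|\le r$ and $\delta\le1$. By the chain rule, $\partial^\alpha g_\ell(x)-(\partial_x^\alpha g)(\ell(x),x)$ is a finite sum of products. Each product consists of a derivative of $g$ of order at most $r$ and at least one derivative of $\ell$ of order between $1$ and $r$. The sum is therefore $O(\delta)$ uniformly on $X$. It remains to use the uniform continuity of $\partial_x^\alpha g$ on $\B(\bar p,1)\times X$.
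\end{proof}

For $T,\eps>0$, let $\A(T,\eps)$ be the set of affine functions $\lambda(x)=q+\langle e,x\rangle$ such that $\Vert e\Vert<\eps$ and $|\lambda|<T$ on $X$. It is open and convex in the coefficients $(q,e)$. Put
$$
J(T,\eps):=\{t\in\R\mid |t|\le T-\eps\Delta\}.
$$
Since the oscillation of $\lambda$ on $X$ is at most $\Vert e\Vert\Delta$, we have
\begin{equation}\label{eq-adm}
\Vert e\Vert<\eps\ \text{ and }\ \lambda(X)\cap J(T,\eps)\ne\emptyset\quad\Longrightarrow\quad\lambda\in\A(T,\eps).
\end{equation}

Given $\delta>0$, we let $P$ be the open ball of radius $\delta$ around $\bar p$ and set
\begin{equation}\label{eq-const}
\rho:=\delta/3,\qquad T:=2\rho,\qquad \kappa:=\max\{1,3\Delta\}/\delta,\qquad \eps:=1/\kappa .
\end{equation}
We let $P_0$ be the open ball of radius $\rho$ around $\bar p$.

\begin{proposition}\label{pro-lines}
With the constants \eqref{eq-const}, the following assertions hold.

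{\rm (i)} We have $[-\rho,\rho]\subset J(T,\eps)$. If $p_0\in P_0$, $\Vert v\Vert=1$ and $\lambda\in\A(T,\eps)$, then $p_0+[-T,T]v\subset P$, and the feedback $\ell:=p_0+\lambda v$ satisfies $\Vert\ell-\bar p\Vert_r<\delta$.

{\rm (ii)} Suppose that, for every unit vector $v$ and every $p_0\in P_0$, the mapping $t\mapsto S(p_0+tv)$ is $\kappa$-Lipschitz on $[-\rho,\rho]$. Then $S$ is $\kappa$-Lipschitz on $\B(\bar p,\delta/6)$. If $S$ is continuous on $P$, it suffices to have this for a dense set of $p_0\in P_0$, which may depend on $v$.
\end{proposition}

\begin{proof}
(i) This follows from $\eps\Delta\le\rho$, $\rho+T=\delta$ and $\eps\le\delta$.

(ii) Write distinct points of $\B(\bar p,\delta/6)$ as $p$ and $p+tv$, where $\Vert v\Vert=1$ and $0<t\le\rho$. In the first case take $p_0=p$. In the second, let $p_0\to p$ within the dense set.
\end{proof}

\begin{definition}\label{def-motion}
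Let $M$ be a nonempty compact metric space. We say that $S$ is a \emph{motion of $M$} on $P$ if there is a continuous mapping $\Phi:P\times M\to X$ such that $S(p)=\Phi(p,M)$ for all $p\in P$, and the \emph{collision set}
$$
E:=\{(p,x)\in P\times X\mid x=\Phi(p,y)=\Phi(p,y')\text{ for some }y\ne y'\}
$$
has zero $k$-dimensional Hausdorff measure.
\end{definition}

\begin{remark}
A motion is continuous because $M$ is compact, but no modulus of continuity is prescribed. Every topologically trivial family is a motion with $E=\emptyset$. Parts of $S(p)$ may also touch or collapse. For instance, $S(p)=\{x\in\R^2\mid\Vert x\Vert^2=p^2\}$ is a motion of a circle, with $\Phi(p,y)=|p|y$ and $E=\{(0,0)\}$.
\end{remark}

\section{Lipschitz Estimates for Finite Solution Sets}

We begin with one parameter. In the next theorem $T,\eps>0$ are arbitrary.

\begin{theorem}\label{thm-branch}
Let $x_1,\dots,x_\mu:[-T,T]\to X$ be continuous, and suppose that their values are pairwise distinct for a dense set of $t$. Consider the condition
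\begin{equation}\label{eq-count}
\#\{x\in X\mid x=x_j(\lambda(x))\text{ for some }j\}\le\mu\quad\text{for all }\lambda\in\A(T,\eps).
\end{equation}

{\rm (i)} If \eqref{eq-count} holds, then every $x_j$ is $\eps^{-1}$-Lipschitz on $J(T,\eps)$.

{\rm (ii)} If every $x_j$ is $\eps^{-1}$-Lipschitz on $[-T,T]$, then \eqref{eq-count} holds.
\end{theorem}

\begin{proof}
(i) Suppose, after renumbering, that $\Vert x_1(t)-x_1(s)\Vert>(t-s)/\eps$ for some $s<t$ in $J(T,\eps)$. Choose $e$ with $\Vert e\Vert<\eps$ and $\langle e,x_1(t)-x_1(s)\rangle>t-s$, and put
$$
\psi_j(u):=u-\langle e,x_j(u)\rangle,\qquad \lambda_q(x):=q+\langle e,x\rangle .
$$
The interval $U:=(\psi_1(t),\psi_1(s))$ is nonempty. At its two endpoints $q$, we have $\lambda_q(x_1(t))=t$ and $\lambda_q(x_1(s))=s$, respectively. By \eqref{eq-adm} and convexity, $\lambda_q\in\A(T,\eps)$ for all $q\in U$. Observe that
\begin{equation}\label{eq-psi}
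\psi_j(u)-q=u-\lambda_q(x_j(u)).
\end{equation}
This has two consequences for $q\in U$. First, $\psi_j(-T)<q<\psi_j(T)$ for every $j$. Second, if $\psi_j(u)=q$, then $x_j(u)$ belongs to the set counted in \eqref{eq-count} for $\lambda_q$, and this point determines $u$. Hence $\psi_j$ takes the value $q$ only finitely many times.

By the intermediate value theorem, each of the following $\mu+2$ functions takes every value in $U$:
$$
\psi_1|_{(-T,s)},\quad \psi_1|_{(s,t)},\quad \psi_1|_{(t,T)},\quad \psi_2|_{(-T,T)},\ \dots,\ \psi_\mu|_{(-T,T)}.
$$
Let $\Omega$ be the open dense set of those $u$ for which $x_1(u),\dots,x_\mu(u)$ are distinct. Let $\psi$ be one of the listed functions, and let $U'\subset U$ be a nonempty open interval. The set $\psi^{-1}(U')$ is nonempty and open, so it contains an open interval lying in $\Omega$. Since $\psi$ is not constant there, the image of this interval has an interior point in $U'$. Thus the values taken by $\psi$ on $\Omega$ contain an open dense subset of $U$.

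Consequently, some $q\in U$ is taken on $\Omega$ by all $\mu+2$ functions. We obtain $\mu+2$ distinct pairs $(j,u)$ with $u\in\Omega$ and $\psi_j(u)=q$. If two such pairs satisfy $x_j(u)=x_{j'}(u')$, then $u=u'$ by \eqref{eq-psi}, and $j=j'$ because $u\in\Omega$. So the set in \eqref{eq-count} has at least $\mu+2$ points, a contradiction.

(ii) Each $x_j\circ\lambda$ is a contraction of $X$ and has at most one fixed point.
\end{proof}

\begin{theorem}[maximal number of solutions]\label{thm-finite}
Consider \eqref{GE}. Let $\mu\ge1$ be an integer, let $\delta>0$, and assume that:

{\rm ($q_1$)} $\#Z(g_\ell)\le\mu$ for every feedback with $\Vert\ell-\bar p\Vert_r<\delta$;

{\rm ($q_2$)} the set $\Omega:=\{p\in P\mid\#S(p)=\mu\}$ is dense in $P$.

\noindent Then $S$ is $\kappa$-Lipschitz on $\B(\bar p,\delta/6)$, where $\kappa=\max\{1,3\Delta\}/\delta$.

Consequently, $S$ is Lipschitz continuous near $\bar p$ if $\#Z(h)\le\mu$ whenever $\Vert h-f\Vert_r$ is sufficiently small, and $\#S(p)=\mu$ on a dense subset of a neighborhood of $\bar p$.
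\end{theorem}

\begin{proof}
Let $X^{(\mu)}$ be the compact metric space of unordered $\mu$-tuples of points of $X$, that is, the quotient of $X^\mu$ by the symmetric group.

\emph{Claim.} There is a continuous mapping $\Theta:P\to X^{(\mu)}$ such that $S(p)$ is the set of entries of $\Theta(p)$ for every $p\in P$.

Fix $p\in P$. By ($q_1$) for constant feedbacks, $\#S\le\mu$ on $P$. By ($q_2$) and compactness, $S(p)\ne\emptyset$. Write $S(p)=\{y_1,\dots,y_l\}$, and choose $\sigma>0$ such that the balls $\B(y_i,2\sigma)$ are disjoint. Put
$$
n_i(p'):=\#\big(S(p')\cap\B(y_i,\sigma)\big),\qquad m_i:=\lim_{s\to0^+}\ \max_{\Vert p'-p\Vert\le s}n_i(p')\ge1 .
$$
Take $C^\infty$ functions $\theta_i$ equal to $1$ on $\B(y_i,\sigma)$ and supported in $\B(y_i,2\sigma)$. There are points $p_i$ arbitrarily close to $p$ with $n_i(p_i)=m_i$. When they are close enough, the feedback
$$
\ell(x):=p+\sum_{i=1}^l\theta_i(x)(p_i-p)
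$$
satisfies $\Vert\ell-\bar p\Vert_r<\delta$. It equals $p_i$ on $\B(y_i,\sigma)$, so ($q_1$) gives $\sum_i m_i\le\mu$.

Since $\gph S$ is closed and $X$ is compact, $S(p')$ lies in any prescribed neighborhood of $S(p)$ once $p'$ is close to $p$. For $p'\in\Omega$ close to $p$ we therefore have $\sum_i n_i(p')=\mu$ and $n_i(p')\le m_i$. It follows that $n_i(p')=m_i$ for all $i$, and that $\sum_i m_i=\mu$.

Let $\Theta(p)$ be the tuple in which $y_i$ occurs $m_i$ times. For $p'\in\Omega$, the tuple $\Theta(p')$ lists each point of $S(p')$ once. We have thus shown that $\Theta(p')\to\Theta(p)$ as $p'\to p$ within $\Omega$, for every $p\in P$. Because $\Omega$ is dense, $\Theta$ is continuous. This proves the claim.

By the claim, $S$ is continuous and $\Omega$ is open. We now use the constants \eqref{eq-const} and fix a unit vector $v$. For every nonempty open interval $I\subset[-T,T]$ with rational endpoints, the set
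$$
\{p_0\in P_0\mid (p_0+Iv)\cap\Omega\ne\emptyset\}
$$
is open and dense in $P_0$. By Baire's theorem, for a dense set of $p_0\in P_0$ we have $p_0+tv\in\Omega$ for a dense set of $t\in[-T,T]$.

Fix such a $p_0$. Paths in the quotient of a compact metric space by a finite group can be lifted \cite[Theorem~II.6.2]{Bre72}. Hence there are continuous $x_1,\dots,x_\mu:[-T,T]\to X$ whose values at $t$ form the tuple $\Theta(p_0+tv)$. The set counted in \eqref{eq-count} is $Z(g_\ell)$ for $\ell=p_0+\lambda v$. So \eqref{eq-count} holds by ($q_1$) and Proposition~\ref{pro-lines}(i). Theorem~\ref{thm-branch}(i) and Proposition~\ref{pro-lines}(ii) give the estimate. The last assertion follows from Proposition~\ref{pro-sub}.
\end{proof}

The first example below has no polynomial structure. The second shows that the assumptions are essential.

\begin{example}\label{ex-power}
Let $X=[-1,1]$, $r=2$ and $1<\alpha<2$. Let $Q(x)=\operatorname{sgn}(x)|x|^\alpha$, the derivative of the convex function $|x|^{1+\alpha}/(1+\alpha)$. Let $g(p,x)=a(p)x+c(p)$, where $a$ and $c$ are $C^2$ functions vanishing at $\bar p$. Then $f=0$, and $f+Q$ is not metrically subregular at $0$.

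If $\Vert h\Vert_2<\alpha(\alpha-1)$, then $(h+Q)'$ is strictly decreasing on $[-1,0]$ and strictly increasing on $[0,1]$. Hence $\#Z(h)\le3$. For $p$ near $\bar p$, there are three solutions exactly when
$$
a(p)<0\quad\text{and}\quad|c(p)|<(\alpha-1)\big(|a(p)|/\alpha\big)^{\alpha/(\alpha-1)}.
$$
If these inequalities hold on a dense subset of a neighborhood of $\bar p$, then $S$ is Lipschitz continuous near $\bar p$.
\end{example}

\begin{example}\label{ex-ess}
Let $X=[-1,1]$, $Q=0$ and $\bar p=0$.

(i) For $g=x^3-p$, the solution is unique and continuous but not Lipschitz. The number of solutions is constant but not maximal.

(ii) For $g=x^2-p$ and $r=2$, the maximal number is $2$, and it is attained for all small $p>0$. Yet $S$ is not Lipschitz even with respect to $\R_+$. So ($q_2$) is needed on a full neighborhood.

(iii) For $g=x^2-|p|^{3/2}$, there are two solutions for all small $p\ne0$, and problems $C^2$-close to $f$ have at most two. Here $g$ is only $C^1$, and $S$ is not Lipschitz. So $g$ must be as smooth as the norm in which nearby problems are counted.
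\end{example}

We next return to polynomials, for which Rolle's theorem does the counting.

\begin{theorem}\label{thm-roots}
Let $g(t,x)=x^d+a_1(t)x^{d-1}+\dots+a_d(t)$ with $a_i\in C^d([-T,T])$. Suppose that for every $t$ all roots are real and lie in a compact interval $X$ of length $\Delta>0$. Let $\eps>0$ satisfy
\begin{equation}\label{eq-symbol}
(e\,\partial_t+\partial_x)^d g(t,x)\ne0\quad\text{for }|t|\le T,\ x\in X,\ |e|<\eps .
\end{equation}
Then the increasingly ordered roots are $\eps^{-1}$-Lipschitz on $J(T,\eps)$.
\end{theorem}

\begin{proof}
By Nuij's lemma \cite{Nui68}, the polynomial $g^s:=(1+s\partial_x)^{d-1}g$ has $d$ distinct real roots for every $t$ and every real $s\ne0$. Its ordered roots are continuous in $t$ and converge uniformly to those of $g$ as $s\to0$.

Fix $0<\eps'<\eps$. By compactness, there is a compact interval $X'$ of length $\Delta'$, containing $X$ in its interior, such that $\eps'\Delta'\le\eps\Delta$ and the expression in \eqref{eq-symbol} is nonzero for $|t|\le T$, $x\in X'$ and $|e|\le\eps'$. For small $s$, the same is true of $g^s$, and the roots of $g^s$ lie in $X'$.

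Let $\lambda(x)=q+ex$ satisfy $|e|<\eps'$ and $|\lambda|<T$ on $X'$. The $d$th derivative of $x\mapsto g^s(\lambda(x),x)$ is $((e\,\partial_t+\partial_x)^dg^s)(\lambda(x),x)\ne0$. By Rolle's theorem, this function has at most $d$ zeros in $X'$. Theorem~\ref{thm-branch}(i), applied with $X'$ and $\eps'$, shows that the ordered roots of $g^s$ are $1/\eps'$-Lipschitz on $J(T,\eps)$. Let $s\to0$ and then $\eps'\to\eps$.
\end{proof}

\begin{remark}
(i) The expression in \eqref{eq-symbol} equals $d!\,(1+\sum_{j=1}^dc_je^j)$, where $c_j:=\partial_t^j\partial_x^{d-j}g/(j!\,(d-j)!)$. Hence \eqref{eq-symbol} holds whenever $\eps^{-1}\ge2\max_j\sup|c_j|^{1/j}$, the supremum being taken over $[-T,T]\times X$.

(ii) The Lipschitz continuity of the roots is Bronshtein's theorem, which is known even for $C^{d-1,1}$ coefficients. The point of Theorem~\ref{thm-roots} is the constant; the bounds in \cite{PR15} contain an unspecified factor depending on $d$. For $g=\prod_i(x-\gamma_it)$, the expression in \eqref{eq-symbol} is $d!\prod_i(1-\gamma_ie)$, and we obtain the exact constant $\max_i|\gamma_i|$. For $g=x^2-u(t)$, with $u\in C^2(\R)$ nonnegative and bounded and $\sup u''<\infty$, letting $T\to\infty$ recovers Glaeser's inequality in the form $(u')^2\le2u\sup u''$.
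\end{remark}

\section{Lipschitz Estimates for Solution Sets of Maximal Topology}

When the solution sets are infinite, there are no branches to follow. The next theorem replaces Theorem~\ref{thm-branch}. Again $T,\eps>0$ are arbitrary.

\begin{theorem}\label{thm-slices}
Let $W$ be a nonempty compact metric space, and let $\tau:W\to[-T,T]$ and $\xi:W\to X$ be continuous. For a real-valued function or a constant $\lambda$ on $X$, put
$$
W_\lambda:=\{w\in W\mid\tau(w)=\lambda(\xi(w))\}.
$$
Assume that:

{\rm ($q_1$)} $b(W_\lambda)\le b(W)<\infty$ for a dense set of $\lambda\in\A(T,\eps)$;

{\rm ($q_2$)} the restrictions $H^*(W)\to H^*(W_{-T})$ and $H^*(W)\to H^*(W_T)$ are bijective.

\noindent Then $t\mapsto\xi(W_t)$ is $\eps^{-1}$-Lipschitz on $J(T,\eps)$.
\end{theorem}

\begin{proof}
By ($q_2$), $W_{-T}$ is nonempty. For a continuous function $\lambda:X\to(-T,T)$, put
$$
A_\lambda:=\{w\in W\mid\tau(w)\le\lambda(\xi(w))\},\qquad \hat A_\lambda:=A_\lambda/W_{-T}\subset\hat W:=W/W_{-T}.
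$$
Let $\G$ be the class of those $\lambda$ for which $\hat A_\lambda$ is acyclic. Maxima and minima of functions correspond to unions and intersections of the sets $\hat A_\lambda$. We shall use the following approximation rule:
\begin{equation}\label{eq-approx}
\begin{gathered}
\text{if for every small $s>0$ some $\lambda_s\in\G$ satisfies}\\
\lambda+s<\lambda_s<\lambda+2s\ \text{ on $X$, then }\lambda\in\G.
\end{gathered}
\end{equation}
Indeed, along $s=2^{-j}$ the sets $\hat A_{\lambda_s}$ decrease to $\hat A_\lambda$, and Remark~\ref{rem-coh}(iii) applies.

\emph{Claim 1.} $\A(T,\eps)\subset\G$.

First let $\lambda$ belong to the dense set in ($q_1$), and put $B_\lambda:=\{w\mid\tau(w)\ge\lambda(\xi(w))\}$. Then $A_\lambda\cup B_\lambda=W$ and $A_\lambda\cap B_\lambda=W_\lambda$. Since $W_{-T}\subset A_\lambda$ and $W_T\subset B_\lambda$, condition ($q_2$) shows that $H^*(W)$ restricts injectively to both $H^*(A_\lambda)$ and $H^*(B_\lambda)$. The Mayer--Vietoris sequence therefore breaks into short exact sequences
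$$
0\to H^i(W)\to H^i(A_\lambda)\oplus H^i(B_\lambda)\to H^i(W_\lambda)\to0 .
$$
Hence
$$
b(A_\lambda)+b(B_\lambda)=b(W)+b(W_\lambda)\le2b(W).
$$
Both terms on the left are at least $b(W)$, so $b(A_\lambda)=b(W)$. Thus $H^*(W)\to H^*(A_\lambda)$ is bijective, and by ($q_2$) so is $H^*(A_\lambda)\to H^*(W_{-T})$. Remark~\ref{rem-coh}(ii) gives $\lambda\in\G$.

For an arbitrary $\lambda\in\A(T,\eps)$ and small $s>0$, the function $\lambda+\frac32s$ belongs to $\A(T,\eps)$. Approximate it by a member of the dense set and apply \eqref{eq-approx}.

\emph{Claim 2.} If $\lambda_1,\dots,\lambda_l\in\A(T,\eps)$, then $\lambda:=\max_i\lambda_i\in\G$.

Let $\Sigma$ be the unit simplex of $\R^l$. For $\sigma\in\Sigma$, the function $\lambda^\sigma:=\sum_i\sigma_i\lambda_i$ belongs to $\A(T,\eps)$. The set
$$
Y:=\{(\sigma,w)\in\Sigma\times\hat W\mid w\in\hat A_{\lambda^\sigma}\}
$$
is compact, being the image of a closed subset of $\Sigma\times W$. Its projection onto $\Sigma$ has acyclic fibers by Claim~1. So $Y$ is acyclic by Remark~\ref{rem-coh}(iv).

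The other projection maps $Y$ onto $\hat A_\lambda$. Its fiber over the collapsed point is $\Sigma$. Its fiber over any other point $w\in\hat A_\lambda$ is the nonempty compact convex set
$$
\Big\{\sigma\in\Sigma\ \Big|\ \sum_i\sigma_i\lambda_i(\xi(w))\ge\tau(w)\Big\}.
$$
By Remark~\ref{rem-coh}(iv) again, $\hat A_\lambda$ is acyclic.

\emph{Claim 3.} Every finite minimum of members of $\A(T,\eps)$ belongs to $\G$.

We prove by induction on $l$ that $\min_{i\le l}\chi_i\in\G$ whenever each $\chi_i$ is a finite maximum of members of $\A(T,\eps)$. The case $l=1$ is Claim~2. For $l>1$, put $\chi:=\min_{i<l}\chi_i$. By the induction hypothesis, $\G$ contains $\chi$, $\chi_l$ and
$$
\max\{\chi,\chi_l\}=\min_{i<l}\max\{\chi_i,\chi_l\}.
$$
By Remark~\ref{rem-coh}(i), it also contains $\min\{\chi,\chi_l\}$. This proves the claim.

Now take $t_0\in J(T,\eps)$, $w_0\in W_{t_0}$ and $0<\eps'<\eps$. Put $x_0:=\xi(w_0)$ and
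$$
\lambda(x):=t_0-\eps'\Vert x-x_0\Vert=\min_{\Vert e\Vert\le\eps'}\big(t_0+\langle e,x-x_0\rangle\big).
$$
If $0<\frac32s<(\eps-\eps')\Delta$, then all functions $t_0+\frac32s+\langle e,\cdot-x_0\rangle$ with $\Vert e\Vert\le\eps'$ belong to $\A(T,\eps)$. Their minimum over a sufficiently fine finite net of vectors $e$ lies strictly between $\lambda+s$ and $\lambda+2s$ on $X$. Claim~3 and \eqref{eq-approx} give $\lambda\in\G$. In particular, $\hat A_\lambda$ is connected.

The function $\tau$ descends to a continuous function on $\hat A_\lambda$. It equals $-T$ at the collapsed point and $t_0$ at $w_0$. So for every $t_1\in J(T,\eps)$ with $t_1<t_0$, there is $w_1\in A_\lambda\cap W_{t_1}$. This means that
$$
\eps'\Vert\xi(w_1)-x_0\Vert\le t_0-t_1 .
$$
The assumptions are unchanged when $\tau$ is replaced by $-\tau$, which gives the corresponding estimate for $t_1>t_0$. Letting $\eps'\to\eps$ and using the compactness of $W_{t_1}$ completes the proof.
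\end{proof}

\begin{theorem}[maximal topology]\label{thm-betti}
Consider \eqref{GE}. Let $\beta\ge1$ be an integer, let $\delta>0$, and assume that:

{\rm ($q_1$)} $b(Z(g_\ell))\le\beta$ for every affine feedback with $\Vert\ell-\bar p\Vert_r<\delta$;

{\rm ($q_2$)} either $S$ is a motion on $P$ of a space $M$ with $b(M)=\beta$, or $\beta=1$ and $S(p)\ne\emptyset$ for all $p\in P$.

\noindent Then $S$ is $\kappa$-Lipschitz on $\B(\bar p,\delta/6)$, where $\kappa=\max\{1,3\Delta\}/\delta$. Condition {\rm ($q_1$)} holds for small $\delta$ if $b(Z(h))\le\beta$ whenever $\Vert h-f\Vert_r$ is sufficiently small.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition~\ref{pro-sub}. For the estimate, we use the constants \eqref{eq-const} and fix a unit vector $v$.

\emph{Case 1.} $S$ is a motion of $M$, with mapping $\Phi$ and collision set $E$. Choose a countable dense subset $\A_0$ of $\A(T,\eps)$. For $\lambda\in\A_0$, the set
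$$
E_\lambda:=\{p-\lambda(x)v\mid(p,x)\in E\}\subset\R^k
$$
is an affine image of $E$, so it has Lebesgue measure zero. The points $p_0\in P_0$ lying in none of these sets are therefore dense in $P_0$. Fix such a point and put
$$
W:=[-T,T]\times M,\qquad\tau(t,y):=t,\qquad\xi(t,y):=\Phi(p_0+tv,y).
$$
Then $b(W)=\beta$. Condition ($q_2$) of Theorem~\ref{thm-slices} holds because $W_{-T}$ and $W_T$ are deformation retracts of $W$.

Let $\lambda\in\A_0$ and $\ell:=p_0+\lambda v$. The mapping $\xi$ sends $W_\lambda$ onto $Z(g_\ell)$. If two different points of $W_\lambda$ had the same image $x$, both would have first coordinate $\lambda(x)$. Then $(\ell(x),x)\in E$ and $p_0\in E_\lambda$, which is excluded. So $\xi$ is a continuous bijection, hence a homeomorphism, of the compact set $W_\lambda$ onto $Z(g_\ell)$. By ($q_1$) and Proposition~\ref{pro-lines}(i), $b(W_\lambda)\le\beta$.

Theorem~\ref{thm-slices} shows that $t\mapsto S(p_0+tv)$ is $\kappa$-Lipschitz on $[-\rho,\rho]$. Since $S$ is continuous, Proposition~\ref{pro-lines}(ii) applies.

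\emph{Case 2.} $\beta=1$ and $S$ has nonempty values on $P$. By ($q_1$) for constant feedbacks, these values are acyclic. For any $p_0\in P_0$, put
$$
W:=\{(t,x)\mid|t|\le T,\ x\in S(p_0+tv)\},
$$
and let $\tau$ and $\xi$ be the two projections. By Remark~\ref{rem-coh}(iv), $W$ is acyclic. So are $W_{-T}$ and $W_T$, and hence both restrictions are bijective. Moreover, $W_\lambda$ is homeomorphic to $Z(g_\ell)$ for $\ell=p_0+\lambda v$ and every $\lambda\in\A(T,\eps)$. Theorem~\ref{thm-slices} and Proposition~\ref{pro-lines} again give the estimate.
\end{proof}

\begin{remark}
(i) The constant $\kappa$ in Theorems~\ref{thm-finite} and~\ref{thm-betti} depends only on $\delta$ and $\Delta$. It does not depend on how close the problems are to degenerate ones. The theorems therefore give uniform bounds also for families in which every problem is nondegenerate.

(ii) For convex values, Theorem~\ref{thm-slices} has a known converse. Let $X$ be convex, and let $W$ be the graph of an $\eps^{-1}$-Lipschitz mapping on $[-T,T]$ with nonempty compact convex values in $X$. Then $W_\lambda$, for $\lambda\in\A(T,\eps)$, is homeomorphic to the fixed point set of a contraction with closed convex values. By Ricceri's theorem \cite{Ric87}, this set is a nonempty absolute retract, and so it is acyclic.
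\end{remark}

For a real analytic equation, a bound $\beta$ can be read from the data. We use coefficients in $\mathbb Z/2$.

\begin{corollary}\label{cor-milnor}
Let $m=1$ and $Q=0$, and let $g$ be real analytic near $(\bar p,0)$ with $f(0)=0$. Suppose that the complexification of $f$ has an isolated critical point at $0$ with Milnor number $\nu$. Let $X$ be a sufficiently small closed ball centered at $0$. If, near $\bar p$, the mapping $S$ is a motion of a space $M$ with $b(M)=\nu+1$, then $S$ is Lipschitz continuous near $\bar p$.
\end{corollary}

\begin{proof}
We use two classical results. First, let $B\subset\mathbb C^n$ be a sufficiently small closed ball centered at $0$. For every sufficiently small holomorphic deformation $h$ of $f$, the set $h^{-1}(0)\cap B$, singular or not, has the homotopy type of a wedge of at most $\nu$ spheres of dimension $n-1$; see \cite{Sie91}. Second, the fixed point set of an involution of a compact subset $A$ of a Euclidean space has total Betti number at most $b(A)$. This is Smith's inequality \cite[Chapter~III]{Bre72}.

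Take $X=B\cap\R^n$, with $B$ so small that $g$ extends holomorphically to a neighborhood of $\{\bar p\}\times B$. The functions $g_\ell$ with affine $\ell$ near $\bar p$ form a holomorphic deformation of $f$. The set $Z(g_\ell)$ is the fixed point set of complex conjugation on $g_\ell^{-1}(0)\cap B$. Hence $b(Z(g_\ell))\le\nu+1$, and Theorem~\ref{thm-betti} applies with $\beta=\nu+1$ and small $\delta$.
\end{proof}

For $n=1$, the equality $b(M)=\nu+1$ says that all roots near $0$ are real. Corollary~\ref{cor-milnor} is thus a counterpart of Bronshtein's theorem for real analytic hypersurfaces. In contrast with the finite case, maximality on a dense set of parameters cannot replace the motion.

\begin{example}
Let $g(p,x)=x_1x_2-p$ and $\bar p=0$, and let $X$ be a disc centered at $0$. Here $\nu=1$. For small $p\ne0$, the set $S(p)$ consists of two arcs, so $b(S(p))=2$ is maximal. However, the distance from $0\in S(0)$ to $S(p)$ is $\sqrt{2|p|}$. The four ends of the arcs are joined differently for $p<0$ and $p>0$, so the family is not a motion of two arcs.
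\end{example}

\section{Applications to Optimality Conditions}

Let $\varphi:\R^k\times\R^n\to\R$ be of class $C^1$, and let $\mathcal C\subset\R^k$ be closed. Consider the problem
\begin{equation}\label{MPEC}\tag{MPEC}
\min\ \varphi(p,x)\quad\text{such that}\quad0\in g(p,x)+Q(x),\quad x\in X,\quad p\in\mathcal C .
\end{equation}
The step from Lipschitz stability to the condition below is classical \cite{Mor06}. The preceding sections make it available at degenerate equilibria.

\begin{theorem}\label{thm-opt}
Let $(\bar p,\bar x)$ be a local minimizer of \eqref{MPEC}. Assume the hypotheses of Theorem~\ref{thm-finite} or Theorem~\ref{thm-betti} at $\bar p$, and let $\kappa$ be the constant given there. Then
\begin{equation}\label{eq-opt}
0\in\nabla_p\varphi(\bar p,\bar x)+D^*S(\bar p,\bar x)\big(\nabla_x\varphi(\bar p,\bar x)\big)+N(\bar p,\mathcal C).
\end{equation}
Consequently,
\begin{equation}\label{eq-opt2}
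\operatorname{dist}\big(-\nabla_p\varphi(\bar p,\bar x),\,N(\bar p,\mathcal C)\big)\le\kappa\,\Vert\nabla_x\varphi(\bar p,\bar x)\Vert .
\end{equation}
\end{theorem}

\begin{proof}
The mapping $S$ is $\kappa$-Lipschitz near $\bar p$. By the Mordukhovich criterion \cite[Theorem~9.40]{RW98},
\begin{equation}\label{eq-cod}
\Vert p^*\Vert\le\kappa\Vert x^*\Vert\quad\text{whenever }p^*\in D^*S(\bar p,\bar x)(x^*).
\end{equation}
In particular, $N((\bar p,\bar x),\gph S)$ contains no nonzero vector of the form $(p^*,0)$. This is the qualification needed in the intersection rule \cite[Theorem~6.42]{RW98} for $\gph S$ and $\mathcal C\times\R^n$. Together with the Fermat rule \cite[Theorem~6.12]{RW98}, it gives
$$
-\nabla\varphi(\bar p,\bar x)\in N((\bar p,\bar x),\gph S)+N(\bar p,\mathcal C)\times\{0\},
$$
which is \eqref{eq-opt}. Combining \eqref{eq-opt} with \eqref{eq-cod} gives \eqref{eq-opt2}.
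\end{proof}

\begin{remark}
Conditions \eqref{eq-opt} and \eqref{eq-opt2} are explicit in the sense sought in \cite{TQY23}: the coderivative is evaluated at a known vector, or does not appear at all. Section~5 of the arXiv version of that paper states the condition $0\in\partial_{\mathcal C_1}f(\bar x)+D^*_{\mathcal C_2}G(\bar x,0)(0)$ for minimizing an objective $f$ subject to $0\in G(x)$ and $x\in\mathcal C_1\cap\mathcal C_2$. That statement needs further assumptions. For $f(x)=x$, $G(x)=\{x\}$ and $\mathcal C_1=\mathcal C_2=\R$, its qualifications hold at $\bar x=0$, but the right-hand side is $\{1\}$. No result of \cite{TQY23} is used in our proofs.
\end{remark}

The final example shows that Theorem~\ref{thm-opt} covers minimizers without any Lagrange multiplier.

\begin{example}
In Example~\ref{ex-power}, take $k=1$, $\bar p=0$, $a(p)=-p^2$ and $c=0$. Then $S(p)=\{0,\pm|p|^{2/(\alpha-1)}\}$ for small $p$, and Theorem~\ref{thm-finite} applies. For $\mathcal C=\R$ and $\varphi(p,x)=x+p^2$, the origin is a local minimizer of \eqref{MPEC}, so it satisfies \eqref{eq-opt} and \eqref{eq-opt2}. The constraint function $-p^2x+Q(x)$ has zero gradient at the origin, while $\nabla\varphi(0,0)=(0,1)$. Hence no Lagrange multiplier exists. For the same reason, the Fritz John condition holds at the origin for every objective. Condition \eqref{eq-opt2}, in contrast, correctly excludes the origin when $\varphi(p,x)=p$.
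\end{example}

\begin{thebibliography}{99}

\bibitem{Aum36} G. Aumann, On a topological characterization of compact convex point sets, Ann. of Math. 37 (1936), 443--447.

\bibitem{BGO20} M. Benko, H. Gfrerer, J.V. Outrata, Stability analysis for parameterized variational systems with implicit constraints, Set-Valued Var. Anal. 28 (2020), 167--193.

\bibitem{Bre72} G.E. Bredon, Introduction to Compact Transformation Groups, Academic Press, New York, 1972.

\bibitem{Bro79} M.D. Bronshtein, Smoothness of roots of polynomials depending on parameters, Sibirsk. Mat. Zh. 20 (1979), 493--501.

\bibitem{DLR03} A.L. Dontchev, A.S. Lewis, R.T. Rockafellar, The radius of metric regularity, Trans. Amer. Math. Soc. 355 (2003), 493--517.

\bibitem{Gar59} L. G\aa rding, An inequality for hyperbolic polynomials, J. Math. Mech. 8 (1959), 957--965.

\bibitem{GM17} H. Gfrerer, B.S. Mordukhovich, Robinson stability of parametric constraint systems via variational analysis, SIAM J. Optim. 27 (2017), 438--465.

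\bibitem{GO16} H. Gfrerer, J.V. Outrata, On Lipschitzian properties of implicit multifunctions, SIAM J. Optim. 26 (2016), 2160--2189.

\bibitem{Gla63} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, Ann. Inst. Fourier 13 (1963), 203--210.

\bibitem{KS90} M. Kashiwara, P. Schapira, Sheaves on Manifolds, Springer, Berlin, 1990.

\bibitem{KP08} K. Kurdyka, L. Paunescu, Hyperbolic polynomials and multiparameter real-analytic perturbation theory, Duke Math. J. 141 (2008), 123--149.

\bibitem{MLYY21} K.W. Meng, M.H. Li, W.F. Yao, X.Q. Yang, Lipschitz-like property relative to a set and the generalized Mordukhovich criterion, Math. Program. 189 (2021), 455--489.

\bibitem{Met17} G. M\'etivier, Remarks on Bron\v stein's root theorem, preprint, 2017.

\bibitem{Mor06} B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, II, Springer, Berlin, 2006.

\bibitem{MWY22} B.S. Mordukhovich, P. Wu, X. Yang, Relative well-posedness of constrained systems accompanied by variational calculus, arXiv:2212.02727.

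\bibitem{Nui68} W. Nuij, A note on hyperbolic polynomials, Math. Scand. 23 (1968), 69--72.

\bibitem{PR15} A. Parusi\'nski, A. Rainer, A new proof of Bronshtein's theorem, J. Hyperbolic Differ. Equ. 12 (2015), 671--688.

\bibitem{QTY23} X. Qin, V.D. Thinh, J.-C. Yao, On new generalized differentials with respect to a set and their applications, arXiv:2307.15389.

\bibitem{Ric87} B. Ricceri, Une propri\'et\'e topologique de l'ensemble des points fixes d'une contraction multivoque \`a valeurs convexes, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. 81 (1987), 283--286.

\bibitem{Rob80} S.M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980), 43--62.

\bibitem{RW98} R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{Sie91} D. Siersma, Vanishing cycles and special fibres, in: Singularity Theory and its Applications, Part I, Lecture Notes in Math. 1462, Springer, Berlin, 1991, 292--301.

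\bibitem{Spa66} E.H. Spanier, Algebraic Topology, McGraw-Hill, New York, 1966.

\bibitem{TQY23} V.D. Thinh, X. Qin, J.-C. Yao, Formulas for calculating of generalized differentials with respect to a set and their applications, arXiv preprint, November 2023.

\bibitem{Wak86} S. Wakabayashi, Remarks on hyperbolic polynomials, Tsukuba J. Math. 10 (1986), 17--28.

\end{thebibliography}

\end{document}
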